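# SignSGD with Federated Defense: A Short Proof of the Decoding Error Bound through Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

SignSGD with federated defense (signSGD-FD) decodes each gradient sign by a weighted vote of the workers. Its main guarantee, due to Park and Lee, is an exponential bound on the decoding error when the weights are within constant factors of the log-likelihood ratios. The known proof rests on the Kearns–Saul inequality. In this paper, we prove the bound with the same constant from Markov's inequality, Jensen's inequality, and the power series of the logarithm. The proof takes two displayed lines and needs no centering, differentiation, or optimization. It also gives a stronger bound. The guarantees under adversarial attacks follow by substitution.

## 1. Introduction

In sign-based distributed learning, each worker reports one bit per gradient coordinate, and a server combines the bits by majority voting (Bernstein et al., 2018). A worker who inverts its bits harms an unweighted vote. With a suitable negative weight, however, that worker is as useful as an honest one.

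Park & Lee (2024) build signSGD-FD on this principle. Suppose worker $m$ errs with probability $p_m$, and its weight is between $1-\delta_{\min}$ and $1+\delta_{\max}$ times its log-likelihood ratio (LLR). Their main theorem (Theorem 4.4 there) states that the vote errs with probability at most

$$
\exp\left[-\frac{1-\delta_{\min}}{1+\delta_{\max}}\sum_m \frac12\left(\frac12-p_m\right)\ln\frac{1-p_m}{p_m}\right]. \tag{1}
$$

This expression is unchanged when $p_m$ is replaced by $1-p_m$, so the resulting convergence guarantee is unaffected by sign inversion.

Their proof centers the error indicators and applies a Chernoff bound with a free parameter. It then bounds each factor by the inequality of Kearns & Saul (1998),

$$
(1-p)e^{-sp}+pe^{s(1-p)}\le\exp\left(\frac{1-2p}{4\ln\frac{1-p}{p}}\,s^2\right),\qquad s\in\mathbb R, \tag{2}
$$

optimizes the parameter, and bounds the mean margin from below. The difficulty lies in the two-variable inequality (2), which is quoted. We do not use it.

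### 1.1 Contribution

- We give a self-contained proof of (1) in Appendix B. The idea is that rescaling a worker's weight raises the square root of its likelihood ratio to a power. After normalization this power is at most one, so Jensen's inequality moves it outside the expectation. What remains is an inequality in $p$ alone, which reduces term by term to $2k\le 4k-2$.

- The same proof gives an exponent at least as large as that in (1), and up to twice as large. One further observation gives the best possible dependence of this stronger bound on the weight uncertainty (Theorem 4.5).

- For completeness, we derive the other guarantees that Park and Lee state for signSGD-FD. Our Theorems 4.3, 4.4 and 4.6 and Corollary 4.7 carry the same numbers as their counterparts. Their bounds for the unweighted baseline play no role here.

### 1.2 Related Works

**Weighted majority voting:** For exact weights, (1) is due to Berend & Kontorovich (2015), who introduced the argument through (2). Park & Lee (2024) and Park et al. (2024) extend that argument to inexact weights.

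**The Kearns–Saul inequality:** Berend & Kontorovich (2013) report that they could not complete the original proof sketch. They prove (2) by a change of variables after which a second derivative in $p$ turns out to be a perfect square. Other proofs are given by Raginsky & Sason (2013), Schlemm (2014), and Marchal & Arbel (2017).

**Bhattacharyya bounds:** Applying Markov's inequality to the square root of a likelihood ratio is classical (see Kailath, 1967). The closest work to ours is Gao et al. (2016), who obtain the bound $\prod_m 2\sqrt{p_m(1-p_m)}$ for exact weights and note its symmetry between honest and adversarial workers. Manino et al. (2019) show that a bound of this form sharpens that of Berend and Kontorovich; see the account in Kontorovich & Avital (2024). We therefore claim no novelty for the case of exact weights.

For estimated weights, Gao et al. subtract a multiple of the total error in the log-probabilities from the exponent. This does not give (1): near $p_m=\frac12$, that loss is linear in the LLR while the exponent is quadratic. We use Jensen's inequality instead, in a form also known as the monotonicity of Rényi divergence in its order (van Erven & Harremoës, 2014). To our knowledge, this route to (1) has not appeared before.

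## 2. Preliminaries

This section recalls the model of Park & Lee (2024).

### 2.1 SignSGD

A set $\mathcal M$ of $M$ workers minimizes a differentiable function $f:\mathbb R^N\to\mathbb R$, starting from a fixed point $\mathbf x^1$. At iteration $t$, write $\bar{\mathbf g}^t=\nabla f(\mathbf x^t)$ and $U_n^t=\mathsf{sign}(\bar g_n^t)$. All signs lie in $\{-1,+1\}$, with any convention at zero. Worker $m$ sends the sign $Y_{m,n}^t$ of the $n$th coordinate of its stochastic gradient. The server forms an estimate $\hat U_n^t\in\{-1,+1\}$, and the update with learning rate $\delta$ is

$$
x_n^{t+1}=x_n^t-\delta\,\hat U_n^t .
$$

### 2.2 Adversarial Attacks

In the *stochastic sign flip attack* (SSFA), a set $\mathcal L\subset\mathcal M$ of $L<M$ workers is compromised. Each of their bits is flipped with probability $r$, independently of everything else. The case $r=1$ is the *sign inversion attack* (SIA).

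### 2.3 Coding-Theoretical Interpretation

The workers are modeled as parallel binary symmetric channels. That is, given the history before iteration $t$, the bits $Y_{m,n}^t$, $m\in\mathcal M$, are independent, and $Y_{m,n}^t\ne U_n^t$ with probability $p_{m,n}^t\in(0,1)$.

When discussing a single decoding step, we fix $n$ and $t$, condition on this history, and drop both indices. Then $U$ and the cross-over probabilities $p_m$ are constants.

## 3. SignSGD with Federated Defense

### 3.1 Algorithm

The LLR weight of worker $m$ is $w_m=\ln\frac{1-p_m}{p_m}$. The server computes an estimate $\hat w_m$ from the worker's past disagreements with the decoded signs, and outputs

$$
\hat U=\mathsf{sign}\Big(\sum_{m\in\mathcal M}\hat w_mY_m\Big).
$$

The weights $\hat w_m$ are determined by the history. We write $P_{\mathsf E}^{\mathsf{FD}}=\mathbb P[\hat U\ne U]$. As in Park & Lee (2024), the accuracy of the weights is described by constants $\delta_{\min},\delta_{\max}\ge0$ such that

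$$
\hat w_m=\rho_mw_m,\qquad 1-\delta_{\min}\le\rho_m\le1+\delta_{\max}\qquad(m\in\mathcal M). \tag{3}
$$

### 3.2 Remarks

**Uninformative workers:** Park and Lee state (3) for the ratio $\hat w_m/w_m$. The product form is the same condition when $w_m\neq0$. It also makes sense at $p_m=\frac12$, where it requires $\hat w_m=0$.

**Role of the honest majority:** Condition (3) is a hypothesis both in their theorems and in ours. Neither paper proves that the estimator satisfies it. The requirement $L<M/2$ in their abstract concerns the success of the estimator and does not enter the formal bounds.

## 4. Convergence Analysis

We use the notation

$$
\kappa=\frac{1-\delta_{\min}}{1+\delta_{\max}},\qquad
\beta(p)=2\sqrt{p(1-p)},\qquad
g(p)=\frac12\left(\frac12-p\right)\ln\frac{1-p}{p}.
$$

For a set $\mathcal S$ of workers, $\gamma_{\mathcal S}$ is the average of $g(p_m)$ over $m\in\mathcal S$, with $\gamma_\emptyset=0$. Note that $0<\beta\le1$ and $g\ge0$.

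### 4.1 Assumptions

The following assumptions are needed only to turn a decoding error bound into a convergence rate.

**Assumption 4.1** (Lower bound). $f(\mathbf x)\ge f^\star$ for all $\mathbf x$.

**Assumption 4.2** (Coordinate-wise smoothness). There is a nonnegative vector $\mathbf L=[L_1,\dots,L_N]$ such that, for all $\mathbf x$ and $\mathbf y$,

$$
\left|f(\mathbf y)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle\right|\le\sum_{n=1}^N\frac{L_n}{2}(y_n-x_n)^2 .
$$

We write $f^t=f(\mathbf x^t)$. We take $f^1>f^\star$ and $\mathbf L\ne\mathbf 0$, so that the learning rate below is positive and finite.

### 4.2 Convergence Analysis without Attacks

The first statement is the usual descent estimate for signSGD.

**Theorem 4.3** (Universal convergence rate). *Let Assumptions 4.1 and 4.2 hold. Suppose $\mathbb P[\hat U_n^t\ne U_n^t\mid\mathbf x^t]\le P_{\mathsf E}^{\max}<\frac12$ for all $n\le N$ and $t\le T$. Then the learning rate $\delta=\sqrt{2(f^1-f^\star)/(T\|\mathbf L\|_1)}$ gives*

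$$
\mathbb E\left[\frac1T\sum_{t=1}^T\|\bar{\mathbf g}^t\|_1\right]\le\frac{1}{1-2P_{\mathsf E}^{\max}}\sqrt{\frac{2(f^1-f^\star)\|\mathbf L\|_1}{T}} .
$$

The conditioning on $\mathbf x^t$ is implicit in Park and Lee's statement and is used in their proof. The task is now to bound the decoding error, which is the main theorem.

**Theorem 4.4** (Decoding error bound of signSGD-FD). *Under (3),*

$$
P_{\mathsf E}^{\mathsf{FD}}\le\exp(-\kappa M\gamma_{\mathcal M}).
$$

*If $\kappa>0$, then more precisely*

$$
P_{\mathsf E}^{\mathsf{FD}}\le\prod_{m\in\mathcal M}\beta(p_m)^{\kappa}\le\exp(-\kappa M\gamma_{\mathcal M}). \tag{4}
$$

The first bound is exactly (1). The $p_m$ may differ and may lie on either side of $\frac12$. The middle term of (4) is strictly smaller than the last unless every $p_m$ equals $\frac12$. For reliable workers it nearly doubles the exponent, since $-\ln\beta(p)/g(p)\to2$ as $p\to0$.

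The next result is not needed elsewhere. It shows that the method also finds the exact worst-case cost of weight uncertainty.

**Theorem 4.5** (Optimal power). *Let $\kappa>0$ and $c=\frac{2\kappa}{1+\kappa}$. Under (3),*

$$
P_{\mathsf E}^{\mathsf{FD}}\le\prod_{m\in\mathcal M}\beta(p_m)^{c}.
$$

*No power larger than $c$ is valid for all $M$, all cross-over probabilities, and all weights satisfying (3).*

### 4.3 Upper Bounds of Decoding Errors under Attacks

Under the SSFA, the bit received from worker $m$ is wrong with probability

$$
\tilde p_m=\begin{cases}p_m+r(1-2p_m),&m\in\mathcal L,\\ p_m,&m\notin\mathcal L.\end{cases}
$$

In this subsection, as in Park & Lee (2024), condition (3) refers to the LLRs $\ln\frac{1-\tilde p_m}{\tilde p_m}$ of the received bits. The averages $\gamma_{\mathcal S}$ still refer to the original $p_m$.

**Theorem 4.6** (Decoding error bound under the SSFA). *Under the SSFA and (3),*

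$$
P_{\mathsf E}^{\mathsf{FD}}\le\exp\left[-\kappa(M-L)\tilde\gamma_{\mathcal M,\mathcal L}\right],
\qquad
\tilde\gamma_{\mathcal M,\mathcal L}=\frac{M\gamma_{\mathcal M}-L\gamma_{\mathcal L}+\sum_{\ell\in\mathcal L}g(\tilde p_\ell)}{M-L}.
$$

**Corollary 4.7** (Special cases). *In the setting of Theorem 4.6,*

$$
P_{\mathsf E}^{\mathsf{FD}}\le\begin{cases}\exp(-\kappa M\gamma_{\mathcal M}),&r=1,\\[2pt] \exp\left(-\kappa(M-L)\gamma_{\mathcal M\setminus\mathcal L}\right),&r=\frac12.\end{cases}
$$

For $r=\frac12$, Park and Lee write $\gamma_{\mathcal M}$ in place of $\gamma_{\mathcal M\setminus\mathcal L}$. Their proof takes all $p_m$ equal, in which case the two agree.

The case $r=1$ gives the invariance of the convergence guarantee. Suppose that at every coordinate and iteration, (3) holds and $\kappa M\gamma_{\mathcal M}\ge\Gamma$ for a constant $\Gamma>\ln2$. Averaging over histories with a given $\mathbf x^t$ shows that Theorem 4.3 applies under the SIA with $P_{\mathsf E}^{\max}=e^{-\Gamma}$, whatever the set $\mathcal L$.

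## 5. Conclusion

The decoding error bound of signSGD-FD does not require a sub-Gaussian estimate. Jensen's inequality reduces inexact weights to exact ones, and the remaining expectation is the Bhattacharyya parameter $\beta(p_m)$. This gives a shorter proof and a stronger bound. Conditions under which the learned weights satisfy (3) remain a separate question.

## A. Proof of Theorem 4.3

This is the standard argument of Bernstein et al. (2018) and Park & Lee (2024). We have $\mathbb E[\bar g_n^t\hat U_n^t\mid\mathbf x^t]\ge(1-2P_{\mathsf E}^{\max})|\bar g_n^t|$, so Assumption 4.2 gives

$$
\mathbb E[f^t-f^{t+1}]\ge\delta(1-2P_{\mathsf E}^{\max})\,\mathbb E\|\bar{\mathbf g}^t\|_1-\frac{\delta^2}{2}\|\mathbf L\|_1 .
$$

Summing over $t$ and using $f^{T+1}\ge f^\star$,

$$
\delta(1-2P_{\mathsf E}^{\max})\sum_{t=1}^T\mathbb E\|\bar{\mathbf g}^t\|_1\le f^1-f^\star+\frac{T\delta^2}{2}\|\mathbf L\|_1=2(f^1-f^\star).
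$$

Divide by $\delta T(1-2P_{\mathsf E}^{\max})$. ∎

## B. Proof of Theorem 4.4

If $\kappa\le0$, the claimed bound is at least $1$. So let $\kappa>0$, and put

$$
\theta_m=\frac{\rho_m}{1+\delta_{\max}}\in[\kappa,1],\qquad Z_m=e^{-w_mUY_m/2}.
$$

The variable $Z_m$ equals $\sqrt{p_m/(1-p_m)}$ with probability $1-p_m$, and the reciprocal with probability $p_m$. Hence $\mathbb EZ_m=\beta(p_m)\le1$.

A decoding error implies $U\sum_m\hat w_mY_m\le0$, that is, $\prod_mZ_m^{\theta_m}\ge1$. Apply Markov's inequality with independence, and then Jensen's inequality for the concave maps $z\mapsto z^{\theta_m}$:

$$
P_{\mathsf E}^{\mathsf{FD}}\;\le\;\prod_m\mathbb E\big[Z_m^{\theta_m}\big]\;\le\;\prod_m\beta(p_m)^{\theta_m}\;\le\;\prod_m\beta(p_m)^{\kappa}. \tag{5}
$$

Finally, for $x=1-2p\in(-1,1)$,

$$
g(p)=\frac x4\ln\frac{1+x}{1-x}=\sum_{k\ge1}\frac{x^{2k}}{4k-2}\;\le\;\sum_{k\ge1}\frac{x^{2k}}{2k}=-\frac12\ln(1-x^2)=-\ln\beta(p).
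$$

Thus $\beta(p_m)\le e^{-g(p_m)}$, and (4) follows. ∎

## C. Proof of Theorem 4.5

Write $a=1-\delta_{\min}$ and $b=1+\delta_{\max}$, so that $c=2a/(a+b)\le1$. In Appendix B, take instead $\theta_m=2\rho_m/(a+b)\in[c,2-c]$. The first inequality of (5) still holds. The moment

$$
\mathbb E\big[Z_m^{\theta}\big]=p_m^{\theta/2}(1-p_m)^{1-\theta/2}+p_m^{1-\theta/2}(1-p_m)^{\theta/2}
$$

is invariant under $\theta\mapsto2-\theta$. We may therefore replace each $\theta_m$ by $\min\{\theta_m,2-\theta_m\}\in[c,1]$. The rest of (5) then gives the bound with power $c$.

For optimality, let every $p_m$ equal $p<\frac12$. Give $j=\lfloor cM/2\rfloor+1$ workers the ratio $\rho_m=b$, and the others the ratio $a$. Since $jb>(M-j)a$, the decoder errs whenever those $j$ workers all err, so $P_{\mathsf E}^{\mathsf{FD}}\ge p^j$.

A valid power $c'>0$ must therefore satisfy $p^j\le\beta(p)^{c'M}\le(4p)^{c'M/2}$. Letting $p\to0$ gives $c'\le2j/M\le c+2/M$. Letting $M\to\infty$ gives $c'\le c$. ∎

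## D. Proof of Theorem 4.6

The received bits are independent, with cross-over probabilities $\tilde p_m\in(0,1)$. Theorem 4.4 gives $P_{\mathsf E}^{\mathsf{FD}}\le\exp[-\kappa\sum_mg(\tilde p_m)]$. By definition, $\sum_mg(\tilde p_m)=(M-L)\tilde\gamma_{\mathcal M,\mathcal L}$. ∎

## E. Proof of Corollary 4.7

If $r=1$, then $g(\tilde p_\ell)=g(1-p_\ell)=g(p_\ell)$ for $\ell\in\mathcal L$. If $r=\frac12$, then $g(\tilde p_\ell)=g(\frac12)=0$. Substitute these values in Theorem 4.6. ∎
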